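# Frozen Masks in Bayesian Neural Networks: A Cube-Root Barrier and its Attainment

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked Bayesian neural network updates the distribution of its node masks with the data, whereas dropout keeps that distribution fixed. We determine the statistical cost of keeping it fixed. We study the best variational posterior whose masks remain i.i.d. Bernoulli and independent of the weights, and we measure its root mean squared error over the masks. For every depth, every width and every prior that is symmetric in the signs of the output weights, this posterior cannot concentrate faster than $n^{-1/3}$ at any non-constant true function. The bound is sharp: one prior attains it for smooth regression functions and is adaptively near minimax whenever the smoothness is at most the input dimension. An i.i.d. Cauchy prior, or maximizing the evidence over a list of priors that contains it, stops at the slower rate $n^{-1/4}$. Cooling the posterior lowers the barrier, and we find the temperature needed to recover the minimax rate.

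## 1. Introduction

Many Bayesian neural networks (BNNs) are known to adapt to the smoothness of the true function at near minimax rates. Examples use spike-and-slab priors (Polson & Ročková, 2018), their variational approximations (Chérief-Abdellatif, 2020) and rescaled heavy-tailed priors (Castillo & Egels, 2024). Kong et al. (2023) obtain such a rate for the masked BNN (mBNN), in which each hidden node carries a binary mask.

MC-dropout (Gal & Ghahramani, 2016) uses the same masked network. Kong et al. (2023, Section 3.4) attribute the advantage of the mBNN to the fact that it learns the distribution of the masks, but they do not quantify this. How much is lost if the weights are treated in a fully Bayesian way and only the masks are left unlearned?

Approximation theory suggests that nothing is lost, because a wide enough network can average out the mask noise (Foong et al., 2020; Manita et al., 2022; Yao, 2026). We show that the posterior does not select such networks. The reason is entropy. To keep the mask variance below $\delta^2$, a network must add about $\delta^{-2}$ terms with aligned signs. Reversing a fraction $\delta$ of the signs can be done in $e^{c/\delta}$ ways, and it costs only about $n\delta^2$ in log-likelihood. So entropy wins when $\delta\ll n^{-1/3}$.

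For a $\beta$-Hölder function of $d$ variables, we prove the following.

- **A universal barrier.** No architecture and no sign-symmetric prior gives the frozen-mask posterior a rate faster than $n^{-1/3}$, in regression or classification.
- **Attainment.** In regression, one prior attains $n^{-1/3}$ for all $\beta>d$, and the minimax rate up to a factor $\log n$ for all $\beta\le d$. Thus frozen masks are compatible with near minimaxity exactly when $\beta\le d$.
- **A second barrier.** With an i.i.d. Cauchy prior the threshold is $\beta=d/2$ at every polynomial width of at least $n$, and evidence maximization does not repair this. The same model with learned masks is near minimax at least up to $\beta=2d$.
- **Temperature.** Raising the likelihood to a power $\alpha\in[1,\sqrt n]$ moves the barrier for the in-sample error to exactly $(\alpha n)^{-1/3}$.

## 2. Preliminaries

### 2.1. Notation

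Let $\mathcal X=[-1,1]^d$, let $\mu$ be the uniform distribution on $\mathcal X$, and let $\rho(t)=\max(t,0)$. We write $\|\cdot\|_{2,\mathrm P}$ for the $L^2(\mathrm P)$ norm and $\|\cdot\|_{2,n}$ for the empirical norm. The class $\mathcal H_d^\beta$ consists of the functions on $\mathcal X$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. These classes decrease in $\beta$. The minimax rate is
$$r_n(\beta):=n^{-\beta/(2\beta+d)},$$
so that $r_n(d/2)=n^{-1/4}$ and $r_n(d)=n^{-1/3}$.

Positive constants $c,C$ may change from line to line. They may depend on the true model and on quantities declared fixed, but never on $n$, $\delta$, the architecture or the prior.

### 2.2. Data generating process

The data $\mathcal D^{(n)}=\{(X_i,Y_i)\}_{i\le n}$ are i.i.d., with $X\sim\mathrm P_X$ on $\mathcal X$ and $Y\mid X\sim\varphi_{f_0(X)}$ for a bounded function $f_0$. In regression, $\varphi_z$ is the $N(z,\sigma_0^2)$ density with $\sigma_0$ known. In binary classification, $\varphi_z$ is the Bernoulli law with logit $z$. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation over the data. We call $f_0$ *non-constant* if $f_0(X)$ is not almost surely constant.

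## 3. Bayesian Neural Network with Frozen Masks

### 3.1. Masked deep neural network

Following Kong et al. (2023), we multiply each hidden node of a fully connected ReLU network by a mask in $\{0,1\}$. Let $M$ collect the masks and $\theta$ the weights and biases. If the last hidden layer has $p$ nodes, the output is
$$f_{M,\theta}(x)=b+\sum_{j=1}^p a_jm_jh_j(x).\tag{1}$$
Here $m_j$ is the mask of the $j$-th node of that layer, and its activation $h_j$ depends only on $x$, the hidden parameters and the earlier masks.

Fix $F\in(\|f_0\|_\infty,\infty]$ and let $f^F$ be the truncation of $f$ to $[-F,F]$. Fix also a keep probability $q\in(0,1)$. The symbol $\mathbb E_M$ denotes expectation over i.i.d. Bernoulli$(q)$ masks.

### 3.2. Prior and posterior distribution

A prior $\Pi$ on $\theta$ is *sign-symmetric* if it is invariant under $a_j\mapsto-a_j$ for each $j$ separately. Independent centered Gaussian, Laplace, Cauchy and spike-and-slab priors have this property, and so do their scale mixtures. The architecture and the prior may depend on $n$.

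Let $\alpha>0$ be an inverse temperature, with $\alpha=1$ giving ordinary Bayesian inference. If the masks have the Bernoulli$(q)$ prior, the *learned-mask posterior* $\Pi_\alpha(\cdot\mid\mathcal D^{(n)})$ reweights the joint prior of $(M,\theta)$ by the likelihood to the power $\alpha$. The *frozen-mask posterior* is
$$Q_\alpha(d\theta):=\frac{e^{-\alpha H(\theta)}\,\Pi(d\theta)}{Z_\alpha},\qquad H(\theta):=\sum_{i=1}^n\mathbb E_M\log\frac{\varphi_{f_0(X_i)}(Y_i)}{\varphi_{f^F_{M,\theta}(X_i)}(Y_i)},$$
where $Z_\alpha=\int e^{-\alpha H}d\Pi$. The terms containing $f_0$ cancel from $Q_\alpha$.

A prediction uses $\theta\sim Q_\alpha$ and a fresh mask. We therefore measure the error by
$$R(\theta):=\mathbb E_M\|f^F_{M,\theta}-f_0\|_{2,\mathrm P_X}^2,\qquad R_n(\theta):=\mathbb E_M\|f^F_{M,\theta}-f_0\|_{2,n}^2 .$$
Thus $R$ is the squared error of the dropout mean plus the dropout variance.

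### 3.3. Comparison with MC-dropout

For any law $Q$ of $\theta$, the Kullback–Leibler divergence from $Q\otimes\text{Bernoulli}(q)$ to the learned-mask posterior equals $\alpha\int H\,dQ+\mathrm{KL}(Q\|\Pi)$ plus a constant. This is minimized by $Q_\alpha$. The optimal evidence lower bound is $\log Z_\alpha$, up to a term that does not depend on the model.

MC-dropout freezes the masks in the same way and also replaces $Q$ by a point mass (Nalisnick et al., 2019; Le Folgoc et al., 2021). Working with $Q_\alpha$ isolates the effect of freezing. It is also the nominal target of Langevin sampling run with dropout, since a gradient computed under a fresh mask is unbiased for $\nabla H$.

## 4. Theoretical Limits and Optimalities

### 4.1. Lower bound on the posterior concentration rate

**Theorem 4.1 (Cube-root barrier).** *Consider regression or classification with a non-constant $f_0$. There is a constant $C$ such that, for every architecture, every sign-symmetric prior, every $\alpha\in(0,1]$, every $n$ and every $\delta>0$,*
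$$\mathbb E_0\,Q_\alpha(R\le\delta^2)\le Cn\delta^3 .$$

In particular, a ball of radius $o(n^{-1/3})$ has vanishing posterior mass. This holds even if $f_0$ is linear and the prior is chosen with knowledge of $f_0$. The proof uses only the form (1), so it also covers other activations and convolutional hidden layers. It rests on the following property of the prior.

**Proposition 4.2 (Growth of the prior mass).** *If $f_0$ is non-constant, there are $c,C,\delta_0>0$ such that, for every architecture, every sign-symmetric $\Pi$ and every $\delta\in(0,\delta_0]$,*
$$\Pi(R\le\delta^2)\le e^{-c/\delta^2},\qquad \Pi(R\le\delta^2)\le4e^{-c/\delta}\,\Pi(R\le C\delta^2).$$

The second inequality says that the prior behaves at scale $\delta$ as if it had dimension at least $c/\delta$. A Hölder ball has metric entropy of order $\delta^{-d/\beta}$, and the two quantities cross at $\beta=d$.

Applying the first inequality to uniformly random signs gives $R(\theta)\ge c/p$ for every $\theta$. So at the width $p\asymp\sqrt n$ used by Kong et al. (2023), frozen masks already rule out rates faster than $n^{-1/4}$.

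**Comparison with other works.** Osband (2016) and Verdoja & Kyrki (2020) observe that the dropout variance of a fixed network does not vanish as $n$ grows. Yao (2026) shows that, under edge dropout, accuracy $\varepsilon$ over a ball of integer smoothness requires size $\varepsilon^{-\max(d/\beta,2)}$ up to logarithms, and that this size suffices. The bound $R\ge c/p$ is an analogue of the output-layer obstruction in that paper.

All these obstructions disappear in a large enough network, whereas Theorem 4.1 holds at every size. We pass from prior mass to posterior mass by the standard argument of Castillo (2008). The new ingredient is Proposition 4.2, which comes from hypercontractivity on the cube of output signs.

### 4.2. A prior that attains the barrier

Fix an integer $\bar\beta>d$. Let $\alpha=\alpha_n\in[1,\sqrt n]$, and put
$$\bar n:=\lceil\alpha n\rceil,\qquad D:=\lfloor n/\log^2n\rfloor,\qquad \Lambda:=\alpha\log^2n .$$
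Lemma A.5 gives orthonormal functions $\psi_k$, bounded by $B-1$ for a constant $B$, and shallow masked networks $\hat\psi_k$ that approximate them.

We use two hidden layers with deterministic weights, both subject to dropout. The first contains the nodes of $\hat\psi_1,\dots,\hat\psi_D$. The second contains $\bar n$ copies of $\rho(B+\hat\psi_k)$ for each $1\le k\le D$. The size of the network is polynomial in $n$.

The output bias $b$ is standard Cauchy. The output weights $a_{kj}$, $j\le\bar n$, are drawn independently from the hierarchy
$$\pi(v_k=v)\propto e^{-v^2-\Lambda\mathbb I(v\ne0)}\quad(v=0,1,2,\dots),\qquad a_{kj}\mid v_k\sim N\Big(0,\frac{v_k}{q^2\bar n^2}\Big).\tag{2}$$
This prior is sign-symmetric and does not depend on $\beta$.

**Theorem 4.3 (Adaptive attainment).** *Consider regression with $F=\infty$, and suppose that $\mathrm P_X$ has a density bounded away from zero and infinity. If $f_0\in\mathcal H_d^\beta$ with $\beta\le\bar\beta$, then under the prior (2), for every $\omega_n\to\infty$,*
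$$Q_\alpha\big(R+R_n>\omega_n\varepsilon_n^2\big)\xrightarrow{\mathbb P_0}0,\qquad\varepsilon_n:=r_n(\beta)\log n+(\alpha n)^{-1/3}.$$

Take $\alpha=1$. For $\beta\le d$, the rate is minimax up to $\log n$. For every $\beta>d$ it is $n^{-1/3}$, which matches Theorem 4.1 with no logarithmic gap.

The factor $e^{-v^2}$ in (2) balances two errors. A small $v_k$ shrinks the $k$-th coefficient, and a large $v_k$ inflates the dropout variance.

### 4.3. Frozen and learned masks under an i.i.d. prior

We next compare frozen and learned masks in a single model. The *Cauchy model* has two hidden layers of width $p$, where $n\le p\le n^{C_p}$ for a fixed $C_p$, and a finite truncation level $F$. All weights and biases are i.i.d. Cauchy with scale $e^{-\log^2n}$. This is a prior of the kind introduced by Castillo & Egels (2024).

**Theorem 4.4 (Rates in the Cauchy model).** *Consider regression or classification. Suppose that $\mathrm P_X$ has a bounded density and $f_0\in\mathcal H_d^\beta$, and fix $\alpha\in(0,1)$.*

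*(a) With probability tending to one,*
$$\int R\,dQ_\alpha\le C\,r_n(\beta\wedge\tfrac d2)^2\log^4n .$$

*(b) If $\beta\ge d/2$ and $f_0$ is non-constant, then*
$$Q_\alpha\big(R\le c\,n^{-1/2}\log^{-4}n\big)\xrightarrow{\mathbb P_0}0 .$$
*This part also holds for $\alpha=1$.*

*(c) With probability tending to one, the learned-mask posterior satisfies*
$$\int\|f^F_{M,\theta}-f_0\|_{2,\mathrm P_X}^2\,d\Pi_\alpha(M,\theta\mid\mathcal D^{(n)})\le C\,r_n(\beta\wedge2d)^2\log^4n .$$

In this model, freezing the masks therefore loses a power of $n$ exactly when $\beta>d/2$. When $\beta>d$, the learned-mask posterior is polynomially faster than every frozen-mask posterior covered by Theorem 4.1.

## 5. Tuning the Posterior

### 5.1. Selection by the evidence

One might hope to find a prior like (2) by maximizing the evidence lower bound. This fails as soon as the Cauchy model is a candidate.

**Theorem 5.1 (Evidence maximization stops at $n^{-1/4}$).** *Suppose that $\mathrm P_X$ has a bounded density and $f_0\in\mathcal H_d^{d/2}$ is non-constant, and fix $\alpha\in(0,1]$. Take a deterministic list of at most $e^{\sqrt n}$ models that includes the Cauchy model. Each model consists of an architecture, a sign-symmetric prior and a truncation level in $\{F,\infty\}$. If $\hat Q_\alpha$ is the frozen-mask posterior of a model that maximizes $Z_\alpha$, then*
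$$\hat Q_\alpha\big(R\le c\,n^{-1/2}\log^{-4}n\big)\xrightarrow{\mathbb P_0}0 .$$

The two exponents come from the two inequalities of Proposition 4.2. The evidence compares $n\delta^2$ with the total prior cost $\delta^{-2}$. A posterior under one prior only has to overcome the cost of reducing $\delta$ by a constant factor, which can be as small as $\delta^{-1}$.

### 5.2. Cold posteriors

Theorem 4.3 shows that cooling lowers the barrier. Its dependence on $\alpha$ is optimal for the in-sample error.

**Theorem 5.2 (Barrier at low temperature).** *Consider regression with $F=\infty$ and a non-constant $f_0$. Let $\alpha=\alpha_n\in[1,\sqrt n]$ and $\delta_n=o((\alpha n)^{-1/3})$. For every sequence of architectures and sign-symmetric priors,*
$$Q_\alpha(R_n\le\delta_n^2)\xrightarrow{\mathbb P_0}0 .$$

For $\beta>d$, the smallest power that allows the minimax in-sample rate is therefore $\alpha=n^{(\beta-d)/(2\beta+d)}$, up to logarithms. Proposed explanations of the cold posterior effect include poor priors, data augmentation and data curation (Wenzel et al., 2020; Noci et al., 2021). Theorems 4.1 and 4.3 show that frozen masks produce such an effect in the error $R$. The effect is polynomial in $n$, and no sign-symmetric prior removes it.

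## 6. Discussion

The best rate available to an untempered frozen-mask posterior with a sign-symmetric prior is $\max\{r_n(\beta),n^{-1/3}\}$, up to a logarithm when $\beta\le d$. This makes precise the advantage that Kong et al. (2023) ascribe to learning the masks.

The results have several limits. The lower bounds concern an error that includes the dropout variance, so they do not restrict the predictive mean alone. They rely on integrating over the weights and do not cover MC-dropout with a point estimate. The prior (2) is designed to prove sharpness: its hidden weights are fixed, and it can set groups of output weights to zero. Finally, the upper bounds in Theorem 4.4 require $\alpha<1$. We do not know whether an i.i.d. prior on all layers can attain $n^{-1/3}$ adaptively.

## Appendix A. Proofs for Main Theorems

### A.1. Additional notation

Let $U$ be the uniform law on $\{-1,1\}^p$. For a sign vector $s$, let $s\theta$ be $\theta$ with each $a_j$ replaced by $s_ja_j$. For $\eta\in[0,1]$, an *$\eta$-perturbation* $s'$ of $s$ reverses each coordinate independently with probability $\eta/2$.

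A *level-$l$ cube* is one of the $2^{ld}$ congruent dyadic subcubes of $\mathcal X$. In regression, $\xi_i=Y_i-f_0(X_i)$, and $\langle\cdot,\cdot\rangle_n$ is the empirical inner product. In asymptotic statements, $n$ is taken sufficiently large.

### A.2. Auxiliary lemmas

The first two lemmas are known.

**Lemma A.1 (O'Donnell, 2014, Chapters 9–10; Ahlswede & Gács, 1976).** *Let $s'$ be an $\eta$-perturbation of $s$.*

*(i) If $s\sim U$, then $\mathbb P(s\in A,\ s'\in A')\le\{U(A)U(A')\}^{1/(2-\eta)}$ for all sets $A,A'$.*

*(ii) If $s\sim\nu$ and $\nu'$ is the law of $s'$, then $\mathrm{KL}(\nu'\|U)\le(1-\eta)^2\,\mathrm{KL}(\nu\|U)$.*

**Lemma A.2 (Tropp, 2012, Theorem 1.1).** *Let $V_1,\dots,V_n\in\mathbb R^m$ be i.i.d. with $|V_i|_2^2\le L$, and let the spectrum of $\mathbb EV_1V_1^\top$ lie in $[\lambda_1,\lambda_2]$. Then the spectrum of $n^{-1}\sum_iV_iV_i^\top$ lies in $[\lambda_1/2,2\lambda_2]$ with probability at least $1-2me^{-n\lambda_1/(8L)}$.*

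The next lemma shows that truncation cannot hide the noise of the last layer.

**Lemma A.3.** *Let $V=t+\sum_jc_jm_j$ with i.i.d. Bernoulli$(q)$ variables $m_j$, and let $W^2=\sum_jc_j^2$. For all $\kappa\in(0,\infty]$,*
$$\mathbb E(|V|\wedge\kappa)^2\ge c_q(W\wedge\kappa)^2,$$
*where $c_q>0$ depends only on $q$.*

*Proof.* We have $\mathbb EV^2\ge q(1-q)W^2$ and $\mathbb E(V-\mathbb EV)^4\le3W^4$. Hence
$$\mathbb EV^4\le8(\mathbb EV)^4+24W^4\le C_q(\mathbb EV^2)^2 .$$
By the Paley–Zygmund inequality, $V^2\ge q(1-q)W^2/2$ with probability at least $1/(4C_q)$. ∎

We next adapt the usual bounds for fractional posteriors (Bhattacharya et al., 2019).

**Lemma A.4.** *Let $\alpha\in(0,1]$.*

*(i) $\mathbb E_0e^{-\alpha H(\theta)}\le1$. If $\alpha<1$ is fixed and $F<\infty$, then $\mathbb E_0e^{-\alpha H(\theta)}\le e^{-cnR(\theta)}$.*

*(ii) For $t\ge1$ and $\varepsilon>0$, we have $\mathbb P_0\{Z_\alpha<e^{-t}\Pi(R\le\varepsilon^2)\}\le Cn\varepsilon^2/t$.*

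*The same statements hold for the learned-mask posterior, with $(M,\theta)$ as the parameter and with $\mathbb E_M$ deleted from $H$ and $R$.*

*Proof.* Up to a term depending only on $y$, we have $\log\varphi_z(y)=\{zy-\Psi(z)\}/\varsigma$. Here $(\Psi,\varsigma)$ is $(z^2/2,\sigma_0^2)$ or $(\log(1+e^z),1)$. In both cases $\Psi''$ is bounded, and it is bounded away from zero on compact sets.

By Jensen's inequality,
$$\mathbb E_0e^{-\alpha H}\le\Big(\mathbb E_X\mathbb E_M\int\varphi_{f^F_{M,\theta}(X)}^\alpha\varphi_{f_0(X)}^{1-\alpha}\Big)^n .$$
The integral $\int\varphi_z^\alpha\varphi_{z_0}^{1-\alpha}$ is at most $1$. For $\alpha<1$ and $|z|,|z_0|\le F<\infty$, strong convexity of $\Psi$ bounds it by $1-c(z-z_0)^2$. This proves (i).

For (ii), write
$$\varsigma\log\frac{\varphi_{z_0}(y)}{\varphi_z(y)}=\big[\Psi(z)-\Psi(z_0)-\Psi'(z_0)(z-z_0)\big]-(z-z_0)\{y-\Psi'(z_0)\}.$$
This splits $H$ as $H_1+H_2$, where $H_1\ge0$, $\mathbb E_0H_1\le CnR$ and $\mathbb E_0H_2^2\le CnR$. We may assume $\Pi(R\le\varepsilon^2)>0$. Let $\Pi'$ be $\Pi$ conditioned on this set. Markov's and Chebyshev's inequalities give $\mathbb P_0(\int H\,d\Pi'>t)\le Cn\varepsilon^2/t$. By Jensen's inequality, $Z_\alpha\ge\Pi(R\le\varepsilon^2)\exp(-\alpha\int H\,d\Pi')$. ∎

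The following features are used in Section 4.2.

**Lemma A.5.** *There are a constant $B$ and an orthonormal basis $\psi_0\equiv1,\psi_1,\dots$ of $L^2(\mu)$ with $|\psi_k|\le B-1$ and the following properties.*

*(i) If $f_0\in\mathcal H_d^\beta$ with $\beta\le\bar\beta$, its coefficients satisfy $\sum_{k\ge m}f_{0,k}^2\le Cm^{-2\beta/d}$ for all $m\ge1$.*

*(ii) For each $k\le n$ there is a masked network $\hat\psi_k$, with one hidden layer and at most $n^C$ nodes, such that $\mathbb E_M\|\hat\psi_k-\psi_k\|_{2,\mu}^2\le n^{-8}$.*

*Proof.* Let $\mathcal V_l$ be the space of functions that are polynomials of degree at most $\bar\beta$ on each level-$l$ cube (cf. Alpert, 1993). Start with an orthonormal basis of $\mathcal V_0$ whose first element is $1$.

Fix an orthonormal basis $\{\phi_i\}$ of $\mathcal V_1\ominus\mathcal V_0$. For a level-$l$ cube $I$, let $\phi_{i,I}$ be the affine copy of $\phi_i$ supported on $I$, without renormalization. If $(\epsilon_{j,I})$ is a $\pm1$ Hadamard matrix of order $2^{ld}$, the functions $\sum_I\epsilon_{j,I}\phi_{i,I}$ form an orthonormal basis of $\mathcal V_{l+1}\ominus\mathcal V_l$. They are bounded uniformly in $l$. Order them by level. Since $\dim\mathcal V_l\asymp2^{ld}$, and Taylor's theorem puts $f_0$ within $C2^{-l\beta}$ of $\mathcal V_l$, part (i) follows.

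For $k\le n$, the function $\psi_k$ is a bounded piecewise polynomial on a grid of mesh at least $c/n$. Its periodic extension therefore satisfies $\|\psi_k(\cdot+h)-\psi_k\|_{2,\mu}^2\le Cn|h|_2$. By Jackson's inequality, its Fourier sum of order $n^{12}$ has squared error at most $Cn^{-11}$.

This sum consists of polynomially many sinusoids of linear forms, with bounded amplitudes and polynomially bounded frequencies. Interpolating each one piecewise linearly approximates the sum uniformly within $n^{-5}$ by a function $\sum_jc_j\rho(\ell_j)$ with affine $\ell_j$. The number of terms and their sup norms are at most $n^{C'}$.

Finally, replace each node by $K$ copies with output weight $c_j/(qK)$. The mean over the masks is unchanged and the variance is at most $n^{3C'}/(qK)$. A polynomially large $K$ gives (ii). ∎

The last lemma expands $f_0$ in differences of Taylor approximations and uses less redundancy at finer scales. Yao (2026) uses this allocation for edge dropout. We need a version for node masks and two hidden layers.

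**Lemma A.6.** *Let $F<\infty$, let $\mathrm P_X$ have a bounded density, and let $f_0\in\mathcal H_d^\beta$. Put $r=r_n(\beta)$ and $N=nr^2$. In each case below there is a network $\theta^*$ with two hidden layers, at most $CN\log n$ nodes and at most $CN\log^2n$ nonzero parameters, all bounded by $Cn^4$, that has the stated property.*

*(i) If $\beta\le2d$: with all masks equal to one, its truncated output has squared $L^2(\mathrm P_X)$ error at most $Cr^2\log^2n$.*

*(ii) If $\beta\le d/2$: $R(\theta^*)\le Cr^2\log^2n$.*

*Proof.* First let $g$ be a polynomial of fixed degree with $|g|\le1$ on $\mathcal X$. It is a combination, with bounded coefficients, of finitely many fixed powers $(w^\top x)^k$ with $|w|_1\le1$. Interpolate $t^k$ linearly on $K$ equal subintervals of $[-1,1]$. The error is $O(K^{-2})$ and the slope changes are $O(1/K)$. Split the remaining affine part, which is a combination of $\rho(1)$ and $\rho(t+1)$, into $K$ equal pieces. Then $g$ is within $CK^{-2}$ of a sum of at most $CK$ terms $c_j\rho(\ell_j)$, where $|c_j|\le C/K$ and the affine maps $\ell_j$ have bounded coefficients.

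Let $l_*$ be the least integer with $2^{l_*d}\ge N$, so that $2^{-l_*\beta}\le r$. Let $P_l$ be the piecewise Taylor approximation of $f_0$ on the level-$l$ cubes, and let $P_{-1}=0$. On each level-$l$ cube $I$, the polynomial $P_l-P_{l-1}$ is bounded by $C2^{-l\beta}$.

For $l\le l_*$, apply the first paragraph in the local coordinates of $I$, with $K_l=2^{(l_*-l)d}$. This gives a set $J_I$ of at most $CK_l$ terms with
$$|c_j|\le C2^{-l\beta}/K_l,\qquad|\ell_j|\le C\text{ on }I,\qquad|\ell_j|\le Cn\text{ on }\mathcal X .$$
If $\beta\le2d$, the function $g_0(x)=\sum_{I\ni x}\sum_{j\in J_I}c_j\rho(\ell_j(x))$ satisfies
$$\|g_0-f_0\|_\infty\le Cr+C\sum_{l\le l_*}2^{-l\beta}K_l^{-2}\le Cr\log n .$$

Put all the nodes $\rho(\ell_j)$ in the first layer, with masks $m_j'$. For each cube $I=\prod_i[\underline x_i,\overline x_i]$, add $\lceil3q^{-1}\log n\rceil$ copies of each of the $2d$ *gates* $\rho(n^4(x_i-\overline x_i))$ and $\rho(n^4(\underline x_i-x_i))$. For $j\in J_I$, the second layer contains the node
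$$\rho\big(m_j'\rho(\ell_j)-\text{sum of the masked gates of }I\big).$$
Each level contributes $O(N)$ terms, so the network has the stated size.

Outside an event of probability $C/n$ for $(X,M)$, some copy of every gate survives and $X$ is at distance at least $n^{-2}$ from all grid hyperplanes. In that case the node above equals $m_j'\rho(\ell_j(X))\mathbb I(X\in I)$. After truncation, the exceptional event contributes at most $CF^2/n$ to the squared error.

Output weights $c_j$ now give (i). For (ii), use the output weights $c_j/q^2$. Off the exceptional event, the output agrees with
$$\sum_{I\ni x}\sum_{j\in J_I}q^{-2}m_jm_j'c_j\rho(\ell_j(x)).$$
This sum has mean $g_0(x)$. Its variance is at most $C\sum_{l\le l_*}4^{-l\beta}/K_l$, which is at most $Cr^2\log n$ when $\beta\le d/2$. ∎

### A.3. Proofs of Proposition 4.2 and Theorem 4.1

Fix $\theta$. Put $f_s=f_{M,s\theta}(X)$, $W^2=\sum_ja_j^2h_j(X)^2$ and $\kappa=F-\|f_0\|_\infty$. Note that $W$ does not depend on $s$. Here $\mathbb P$ and $\mathbb E$ refer to $(X,M)$. Let
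$$A:=\{s:R(s\theta)\le\delta^2\}.$$
The first step bounds $U(A)$, and the second compares $A$ with a larger ball. The third step passes to the posterior. In the first two steps we may assume that $A$ is nonempty and $\delta\le\delta_0$, with $\delta_0$ small.

**Step 1.** We have $|f_s^F-f_0|\ge|f_s-f_0|\wedge\kappa$. Apply Lemma A.3 conditionally on $X$ and the earlier masks. For $s\in A$, this gives
$$\mathbb E(|f_s-f_0|\wedge\kappa)^2\le\delta^2,\qquad\mathbb E(W\wedge\kappa)^2\le C\delta^2.\tag{A.1}$$

Since $f_0$ is non-constant, there are $t_1<t_2$ such that $\{f_0\le t_1\}$ and $\{f_0\ge t_2\}$ both have positive probability. Using the first event when $b\ge(t_1+t_2)/2$ and the second otherwise, we find $c_0\in(0,\kappa)$ such that
$$\mathbb P\{|f_0-b|\ge2c_0(1+|b|)\}\ge3c_0\qquad\text{for all }b\in\mathbb R.\tag{A.2}$$

By (A.1) and Markov's inequality, $\mathbb P(|f_s-f_0|>c_0)\le c_0$ and $\mathbb P(W>C_1\delta)\le c_0$, provided that $C_1$ is large and $\delta_0$ is small. Hence, for each $s\in A$,
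$$\mathbb P\{W\le C_1\delta,\ |f_s-b|\ge c_0(1+|b|)\}\ge c_0 .$$

For fixed $(X,M)$ and $s\sim U$, the variable $f_s-b$ is a Rademacher sum with variance at most $W^2$. Hoeffding's inequality and Fubini's theorem give
$$c_0U(A)\le2\exp\{-c_0^2(1+|b|)^2/(2C_1^2\delta^2)\}.$$
After decreasing $\delta_0$, we obtain
$$U(A)\le\exp\{-c(1+|b|)^2/\delta^2\}.\tag{A.3}$$

**Step 2.** Let $s\in A$, put $\eta=\delta/(1+|b|)$, and let $s'$ be an $\eta$-perturbation of $s$. Given $(X,M)$, the variable $f_{s'}$ has mean $f_s-\eta(f_s-b)$ and variance at most $2\eta W^2$. Therefore
$$\begin{aligned}\mathbb E_{s'}(f_{s'}-f_0)^2&\le\{(1-\eta)(f_s-f_0)+\eta(b-f_0)\}^2+2\eta W^2\\&\le2(f_s-f_0)^2+C\delta^2+2W^2 .\end{aligned}$$

By (A.1), the integral of the right side over $G=\{|f_s-f_0|<\kappa,\ W<\kappa\}$ is at most $C\delta^2$. Truncation can only decrease this error. If $F=\infty$, then $G^c$ is empty. Otherwise $\mathbb P(G^c)\le C\delta^2$ by (A.1), and the truncated squared error on $G^c$ is at most $4F^2$. In both cases,
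$$\mathbb E_{s'}R(s'\theta)\le C_2\delta^2 .$$

So $s'$ lies in $A':=\{s:R(s\theta)\le2C_2\delta^2\}$ with probability at least $1/2$. Lemma A.1(i) gives $U(A)/2\le\{U(A)U(A')\}^{1/(2-\eta)}$. Together with (A.3), this yields
$$U(A)\le4U(A)^\eta U(A')\le4e^{-c/\delta}U(A').\tag{A.4}$$

If $\theta\sim\Pi$ and $s\sim U$ are independent, then $s\theta\sim\Pi$. Integrating (A.3) and (A.4) over $\theta$ proves Proposition 4.2.

**Step 3.** We may assume that $\Pi(R\le\delta^2)>0$. Take $t=c/(2\delta)$ with $c$ from (A.4), so that $t\ge1$ for small $\delta$. By Lemma A.4(ii), we have $Z_\alpha\ge e^{-t}\Pi(R\le2C_2\delta^2)$ except on an event of probability $Cn\delta^3$. Lemma A.4(i) then gives
$$\mathbb E_0Q_\alpha(R\le\delta^2)\le Cn\delta^3+e^t\frac{\Pi(R\le\delta^2)}{\Pi(R\le2C_2\delta^2)}\le Cn\delta^3+4e^{-c/(2\delta)} .$$
The last term is at most $C\delta^3$. For $\delta$ bounded away from zero, the theorem holds after enlarging $C$. ∎

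### A.4. Proof of Theorem 4.3

The first step compares $\alpha H$ with a quadratic form. The second reduces the posterior to a product of one-dimensional ratios, and the third bounds these ratios. Constants do not depend on $\alpha$.

Let $N=\lceil nr_n(\beta)^2\rceil\le D$. For $1\le k\le D$, define
$$u_k=q\sqrt{\bar n}\sum_ja_{kj},\qquad w_k=q^2\bar n\sum_ja_{kj}^2,\qquad u_0=\sqrt{\bar n}\,b+B\sum_{k=1}^Du_k .$$
Given $v_k$, we have $u_k\sim N(0,v_k)$ and $w_k=(u_k^2+v_k\chi_k)/\bar n$, where $\chi_k\sim\chi^2_{\bar n-1}$ is independent of $u_k$.

Put $g_u=\bar n^{-1/2}\sum_{k=0}^Du_k\psi_k$, $u_k^*=\sqrt{\bar n}f_{0,k}\mathbb I(k\le N)$ and $e=f_0-g_{u^*}$. Lemma A.5(i) gives $n\|e\|_{2,\mathrm P_X}^2\le CN$. Finally, let
$$\mathcal E:=|u-u^*|_2^2+\sum_{k=1}^Dw_k,\qquad S:=\#\{k>N:v_k\ne0\}.$$

**Step 1.** Let $\omega=\sqrt{\omega_n}$ and $z_k=\sqrt n\langle\xi,\psi_k\rangle_n$. The following statements hold with probability tending to one.

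- $\bar n\|g_u\|_{2,n}^2\asymp|u|_2^2$ uniformly in $u$. This follows from Lemma A.2 with $L=B^2(D+1)$.
- $\max_{k\le D}z_k^2\le C\log n$ and $\|\xi\|_{2,n}\le2\sigma_0$, by Gaussian tail bounds.
- $n\|e\|_{2,n}^2+\sum_{k\le N}z_k^2\le\omega N$ and $\sum_{k=1}^D\mathbb E_M\|\hat\psi_k-\psi_k\|_{2,n}^2\le n^{-6}$, by Markov's inequality.

We work on this event. The idealized output $\tilde f=b+\sum_{k,j}a_{kj}m_{kj}(B+\psi_k)$ has mean $g_u$, and
$$\bar n\operatorname{Var}_M\tilde f(x)=\frac{1-q}{q}\sum_kw_k\{B+\psi_k(x)\}^2\asymp\sum_kw_k .$$
Since $|\rho(B+\hat\psi_k)-(B+\psi_k)|\le|\hat\psi_k-\psi_k|$, the Cauchy–Schwarz inequality gives
$$\bar n\,\mathbb E_M\|f_{M,\theta}-\tilde f\|_{2,n}^2\le q^{-2}\bar n\,n^{-6}\sum_kw_k\le Cn^{-4}\mathcal E.\tag{A.5}$$
Hence $\Delta:=f_{M,\theta}-g_{u^*}$ satisfies $\bar n\,\mathbb E_M\|\Delta\|_{2,n}^2\asymp\mathcal E$. The same estimates hold in $L^2(\mathrm P_X)$, so
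$$\bar n(R+R_n)\le C(\mathcal E+\alpha\omega N).\tag{A.6}$$

Up to a term that does not depend on $\theta$, $\alpha H$ equals
$$\tilde H=\frac{\alpha n}{2\sigma_0^2}\Big(\mathbb E_M\|\Delta\|_{2,n}^2-2\langle\xi+e,\mathbb E_M\Delta\rangle_n\Big).$$
Let $T=\alpha(\omega N+S\log n)$. The cross term splits into three parts, which satisfy
$$\begin{aligned}\bar n|\langle e,\mathbb E_M\Delta\rangle_n|&\le C\sqrt{T\mathcal E},\\ \bar n|\langle\xi,g_u-g_{u^*}\rangle_n|=\sqrt{\bar n/n}\,\Big|\sum_kz_k(u_k-u_k^*)\Big|&\le C\sqrt{T\mathcal E},\\ \bar n|\langle\xi,\mathbb E_M(f_{M,\theta}-\tilde f)\rangle_n|&\le C\sqrt{\mathcal E}.\end{aligned}$$
The second line uses $u_k=0$ when $v_k=0$, and the third uses (A.5). Consequently there are constants $0<\gamma<\Gamma$ such that
$$2\gamma\mathcal E-CT\le\tilde H\le\Gamma\mathcal E+CT .$$

**Step 2.** It follows that, for every $t>0$,
$$Q_\alpha(\mathcal E>t)\le e^{-\gamma t+C\alpha\omega N}\,\frac{\mathbb E_\Pi\,e^{-\gamma\mathcal E+C\alpha S\log n}}{\mathbb E_\Pi\,e^{-\Gamma\mathcal E}\mathbb I(S=0)}.\tag{A.7}$$
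Define $\Phi_\lambda(x)=\mathbb E_\Pi\exp[-\lambda\{(u_1-x)^2+w_1\}]$. Since $\pi(v_k\ne0)\le e^{-\Lambda}$, the numerator of (A.7) is at most
$$(1+e^{C\alpha\log n-\Lambda})^D\prod_{k=1}^N\Phi_\gamma(u_k^*)\le2\prod_{k=1}^N\Phi_\gamma(u_k^*).$$

In the denominator, condition on everything except $b$, and put $\mathcal E'=\mathcal E-(u_0-u_0^*)^2$. The condition $|u_0-u_0^*|\le1$ defines an interval for $b$ of length $2\bar n^{-1/2}$, on which $b^2\le C(n+\mathcal E')$. Its Cauchy probability is at least $cn^{-2}e^{-\mathcal E'}$. Since $\Pi(S=0)\to1$, the denominator is at least
$$cn^{-2}\prod_{k=1}^N\Phi_{\Gamma+1}(u_k^*).$$

**Step 3.** We claim that, whenever $x^2\le C\bar n$,
$$\Phi_\gamma(x)\le\Phi_{\Gamma+1}(x)\exp\{\Lambda+C(1+|x|^{2/3})\}.\tag{A.8}$$
We use the identity
$$\mathbb E\big[e^{-\lambda(u_1-x)^2}\mid v_1=v\big]=(1+2\lambda v)^{-1/2}\exp\Big(-\frac{x^2}{2v+1/\lambda}\Big).$$
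It gives $\Phi_\gamma(x)\le\pi(0)\sum_{v\ge0}y_v$, where $y_v=\exp\{-v^2-x^2/(2v+1/\gamma)\}$. Let $v_*=\lceil|x|^{2/3}\rceil+1$. Then $y_{v_*}\ge e^{-2v_*^2}$ and $\sum_{v>2v_*}y_v\le e^{-4v_*^2}$. Hence
$$\Phi_\gamma(x)\le2\pi(0)\sum_{v\le2v_*}y_v .$$

For the other side, note that $(u_1-x)^2+w_1\le3(u_1-x)^2+C+v_1\chi_1/\bar n$. The same identity, with Jensen's inequality for $\chi_1$, gives
$$\Phi_{\Gamma+1}(x)\ge\pi(0)e^{-\Lambda-C}\sum_{v\ge1}\exp\Big(-v^2-Cv-\frac{x^2}{2v}\Big).$$
With $m=\lceil1/(2\gamma)\rceil$, the term of index $v+m$ in this sum is at least $e^{-C(v+1)}y_v$. Summing over $0\le v\le2v_*$ proves (A.8).

By Hölder's inequality on dyadic blocks and Lemma A.5(i),
$$\sum_{k=1}^N|u_k^*|^{2/3}\le C\bar n^{1/3}\sum_{j\ge0:\,2^j\le N}2^{2j(1-\beta/d)/3}.$$
If $\beta>d$, this is at most $C\bar n^{1/3}$. If $\beta\le d$, it is at most $C\alpha^{1/3}N\log n$, because $n\le N^{1+2\beta/d}$.

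Since $\bar n\varepsilon_n^2\asymp\Lambda N+\bar n^{1/3}$, the bounds (A.7) and (A.8) yield
$$Q_\alpha(\mathcal E>t)\le\exp(-\gamma t+C\omega\bar n\varepsilon_n^2).$$
Take $t$ to be a large multiple of $\omega\bar n\varepsilon_n^2$. The theorem follows from (A.6) and $\omega=o(\omega_n)$. ∎

### A.5. Proofs of Theorems 4.4 and 5.1

The first step bounds the prior mass in the Cauchy model. The second gives the upper bounds, and the third gives the lower bounds.

**Step 1.** Replace $\beta$ by $\beta\wedge d/2$, and let $r$, $N$ and $\theta^*$ be as in Lemma A.6(ii). Since $N\log n=o(n)$, we can pad $\theta^*$ with zeros to width $p$.

On $\{|\theta|_\infty\le n^5\}$, the map $\theta\mapsto f_{M,\theta}(x)$ is $n^C$-Lipschitz in the sup norm, uniformly in $M$ and $x$. So there is $\zeta=n^{-C'}$ such that $|\theta-\theta^*|_\infty\le\zeta$ changes the output by at most $1/n$.

Each zero coordinate misses this tolerance with prior probability at most $e^{-\log^2n}/\zeta$, and there are polynomially many such coordinates. Each nonzero coordinate meets it with probability at least $e^{-2\log^2n}$. Therefore
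$$\Pi(R\le Cr^2\log^2n)\ge e^{-CN\log^4n}.$$
Lemma A.4(ii) with $t=N\log^4n$ shows that, for $\alpha\in(0,1]$,
$$\mathbb P_0\big(Z_\alpha\ge e^{-C_3N\log^4n}\big)\to1.\tag{A.9}$$

**Step 2.** For $\alpha<1$, Lemma A.4(i) gives
$$\mathbb E_0\int_{R>C_4r^2\log^4n}e^{-\alpha H}d\Pi\le e^{-cC_4N\log^4n}.$$
If $C_4$ is large, Markov's inequality and (A.9) give $Q_\alpha(R>C_4r^2\log^4n)\le1/n$ with probability tending to one. Since $R\le4F^2$, part (a) follows.

For (c), replace the original $\beta$ by $\beta\wedge2d$. With prior probability tending to one, at least $qn/2$ nodes survive in each layer. For each such mask, place the network of Lemma A.6(i) on surviving nodes. The calculation in Step 1 gives the same lower bound on the joint prior mass of $(M,\theta)$. We conclude as for (a), using the learned-mask version of Lemma A.4.

**Step 3.** Under the assumptions of Theorem 5.1, (A.9) holds for the Cauchy model with $N=\sqrt n$. The selected model has at least this value of $Z_\alpha$.

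By Lemma A.4(i) and Proposition 4.2, the expected sum of $\int_{R\le\delta^2}e^{-\alpha H}d\Pi$ over the whole list is at most $e^{\sqrt n-c/\delta^2}$. Hence
$$\mathbb E_0\hat Q_\alpha(R\le\delta^2)\le o(1)+\exp\big(C_3\sqrt n\log^4n+\sqrt n-c/\delta^2\big).$$
This tends to zero when $\delta^2$ is a small multiple of $n^{-1/2}\log^{-4}n$, which proves Theorem 5.1. Theorem 4.4(b) is the case of a list with one model. ∎

### A.6. Proof of Theorem 5.2

Write $\delta=\delta_n=t_n(\alpha n)^{-1/3}$ with $0<t_n\to0$. With probability tending to one, (A.2) holds for the empirical law of the $X_i$ with a smaller $c_0$, and
$$\|\xi\|_{2,n}\le2\sigma_0,\qquad|\langle\xi,1\rangle_n|+|\langle\xi,f_0\rangle_n|\le n^{-1/2}/t_n .$$

Fix such data and fix $\theta$. Let $A=\{s:R_n(s\theta)\le\delta^2\}$, and let $\mathsf G$ be the law on signs proportional to $e^{-\alpha H(s\theta)}$. By sign symmetry, $Q_\alpha(R_n\le\delta^2)\le\sup_\theta\mathsf G(A)$. We may assume that $A$ is nonempty. The bounds (A.1) and (A.3) then hold with the empirical law in place of $\mathrm P_X$.

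Let $s'$ be an $\eta$-perturbation of $s\in A$, with $\eta=\delta/(1+|b|)$. For each observation and each mask,
$$\mathbb E_{s'}(Y-f_{s'})^2-(Y-f_s)^2\le2\eta(Y-f_s)(f_s-b)+\eta^2(f_s-b)^2+2\eta W^2 .$$
We also have
$$(Y-f_s)(f_s-b)=\xi(f_0-b)+\xi(f_s-f_0)+(f_0-f_s)(f_s-b).$$
Average over observations and masks and apply the Cauchy–Schwarz inequality. Using $\alpha\le\sqrt n$ in the last step, we get
$$\alpha\{\mathbb E_{s'}H(s'\theta)-H(s\theta)\}\le C\alpha n\delta\Big(\delta+\frac{n^{-1/2}}{t_n}\Big)\le\frac{Ct_n}{\delta}.\tag{A.10}$$

Let $\nu=\mathsf G(\cdot\mid A)$, and let $\nu'$ be its law after perturbation. For every law $\lambda$ on signs, $\mathrm{KL}(\lambda\|\mathsf G)$ equals $\alpha\int H(s\theta)\,d\lambda(s)+\mathrm{KL}(\lambda\|U)$ plus a constant that does not depend on $\lambda$. Moreover,
$$\mathrm{KL}(\nu\|\mathsf G)=-\log\mathsf G(A),\qquad\mathrm{KL}(\nu\|U)\ge-\log U(A).$$
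Lemma A.1(ii), (A.10) and (A.3) now give
$$\log\mathsf G(A)\le\mathrm{KL}(\nu'\|\mathsf G)-\mathrm{KL}(\nu\|\mathsf G)\le\frac{Ct_n}{\delta}+\eta\log U(A)\le\frac{Ct_n-c}{\delta}.$$
The right side does not depend on $\theta$ and tends to $-\infty$. ∎
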